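\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf Clipping the Singular Values of Convolutional Layers:\\ Fast in Two Dimensions, Slow in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipping the singular values of a convolutional layer enlarges its kernel, and cropping the kernel can raise them again. We determine the dimensions in which alternating these steps quickly controls the operator norm. For 2D layers with $k\times k$ kernels and $m$ channels, $(km)^{o(1)}$ rounds with a slowly rising threshold bring any polynomially bounded norm within a factor $1+\eps$ of its target. For 1D layers, polylogarithmically many rounds suffice. For 3D layers, $\Omega(k)$ rounds can be necessary. The reason is that in one and two dimensions, but not in three, the singular values alone nearly determine the cost of projecting a kernel onto an operator-norm ball.
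\end{abstract}

\section{Introduction}

Bounds on the operator norms of a network's layers limit the growth of its gradients and its sensitivity to perturbations. Sedghi, Gupta and Long \cite{sgl} computed the singular values of a circular convolutional layer and proposed a regularizer based on them. One first \emph{clips} the singular values at a threshold $c$. This gives a convolution whose kernel covers the whole input, so one then \emph{crops} the kernel to its original shape. We call this pair of steps a \emph{round}. They noted that repeated rounds converge, and reported that little repetition is needed in practice. They gave no rate.

The rate depends on a geometric question. Let $K$ be a kernel with $k^d$ taps, each a real $m\times m'$ matrix. Let $M$ be the matrix of the layer on circular inputs of side $n$, and $\sigma(M)$ its multiset of singular values. Clipping moves the kernel a Frobenius distance
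\[
\delta_c(K)=\Big(n^{-d}\sum_{\sigma\in\sigma(M)}(\sigma-c)_+^2\Big)^{1/2}.
\]
The quantity of real interest is $\dist_c(K)$, the Frobenius distance from $K$ to the kernels \emph{of the same shape} with operator norm at most $c$. Clearly $\delta_c(K)\le\dist_c(K)$. If the two are far apart, each round makes little progress. How much can the shape constraint cost?

\paragraph{Summary of Results:}
For $0<\eps\le1$, $k\ge2$ and $n\ge4k/\eps$, we prove that
\begin{equation}\label{e:main}
\dist_{(1+\eps)c}(K)\le B_d(k,\eps)\,\delta_c(K),\qquad
B_1=\sqrt{6/\eps},\qquad B_2=\exp\big(C\eps^{-2}(\log k)^{2/3}\big),
\end{equation}
where $C$ is absolute. Neither factor depends on the numbers of channels or on the input size, and $B_2=k^{o(1)}$. The case $d=2$ is our main result. In contrast, we construct 3D layers with $O(k)$ channels for which the factor must be $\Omega(\sqrt k)$, for a fixed $\eps>0$.

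Section~\ref{s:reg} converts these bounds into numbers of rounds. Fix $\eps$, and suppose that the initial norm is at most $(km)^{O(1)}c$. If the threshold rises slowly from $c$ and $n/k$ is large enough, norm $(1+\eps)c$ is reached in $O(\log^2(km))$ rounds in 1D and in $(km)^{o(1)}$ rounds in 2D. The output is at most twice as far from $K$ as the exact projection is. On the 3D examples, every nondecreasing schedule of thresholds at or above $c$ needs $\Omega(k)$ rounds.

The results are asymptotic, and we report no experiments. We do not know whether $B_2$ can be made independent of $k$, although this is possible if $(1+\eps)c$ is relaxed to a constant multiple of $c$. The 3D lower bound concerns clipping and cropping, not arbitrary algorithms.

\paragraph{Related work:}
Much work following \cite{sgl} concerns estimating the norm of a layer \cite{yi,delattre}. Li et al.\ \cite{li} compared clipping and cropping with other methods empirically. Ebrahimpour Boroojeny et al.\ \cite{boroojeny} stressed that a small kernel cannot realize an arbitrary spectrum. The general theory of alternating projections \cite{cg,bb} turns an error bound into a rate. The error bound obtained by rescaling the kernel, however, loses a factor polynomial in $k$ and $m$.

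For Hardy spaces, inequalities like (\ref{e:main}) with a constant in place of $1+\eps$ are known as $K$-closedness. The case of one variable goes back to Jones \cite{jones}, and Pisier \cite{pisier} treated matrix-valued functions; see \cite{moyart} for recent noncommutative results. Kislyakov and Xu \cite{kx} treated scalar functions of two variables, and Section~\ref{s:const} follows their plan of using a singular integral in one variable and an outer function in the other. A constant loss in the radius is not enough for our purpose, since it compounds under iteration. M\"uller \cite{muller} removed such a loss in the analogous problem for gradient fields.

\paragraph{Overview of the Analysis:}
A kernel corresponds to a matrix-valued trigonometric polynomial with frequencies in a box, and we must flatten its peaks without leaving the box. In 1D, an exact weighted inequality does this. In 2D we average in the first variable, at a scale selected by matrix-valued cutoffs. The cutoffs are nearly analytic and nearly anti-analytic in the second variable at once, so they respect both of its edges. They act on both sides, as in Cuculescu's stopping times \cite{cuculescu}, which avoids a loss from noncommutativity. In 3D, the taps on three edges of the box can force the norm to be large on a plane, while clipping sees only a thin neighborhood of that plane.

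\paragraph{Notation:}
Let $\ell=k-1\ge1$ and $\T=\R/2\pi\mathbb Z$, with normalized measure. The \emph{symbol} of $K$ is $f(x)=\sum_pK_pe^{ip\cdot x}$, summed over $p\in\{0,\dots,\ell\}^d$, and $\V$ is the space of all such polynomials. By \cite[Theorem 6]{sgl}, whose proof applies for every $d$, $\sigma(M)$ consists of the singular values of $f(x)$ over the grid $x\in(\frac{2\pi}n\mathbb Z_n)^d$. We allow complex coefficients, because taking their real parts increases none of the norms below.

The norms $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are built from the operator, Frobenius and trace norms, respectively. We put $\ip fg=\Re\int\tr f^*g$ and, for a square matrix, $\Re G=(G+G^*)/2$ and $\Im G=(G-G^*)/2i$. The counterpart of $\delta_c(K)$ on the torus is
\[
\bar\delta_c(f)=\min\{\|f-a\|_2:\ a\in L^\infty,\ \|a\|_\infty\le c\}.
\]
A function is \emph{analytic} in a variable if it has no negative frequencies in it. Constants in $\lesssim$ and $O(\cdot)$ are absolute in all proofs.

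We use three classical facts, all valid for matrix-valued functions. A polynomial of degree $T$ satisfies $\|g'\|_\infty\le T\|g\|_\infty$ (Bernstein). For each $T\ge0$ there is a nonnegative polynomial of degree at most $T$ with mean $1$ and first absolute moment $O(1/(T+1))$ (Jackson). Finally, let $\chi$ be the trapezoid equal to $1$ on $[-\frac13,\frac13]$ and to $0$ outside $[-\frac23,\frac23]$. Its dilates and translates are Fourier multipliers of norm at most $3$ on $L^\infty$.

\section{Analysis}

\subsection{One dimension}

We begin with 1D layers, where the constants are explicit. The first lemma reduces the problem to weighted least squares. It is proved in Appendix~\ref{a:dual}.

\begin{lemma}\label{l:dual}
Let $\mathcal W$ be a closed subspace of $L^2$, and let $f\in\mathcal W$. Suppose that for every positive semidefinite trigonometric polynomial $\rho$ there are $g\in\mathcal W$ and a matrix function $w$ with
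\[
0\le w\le\gamma I,\qquad \int\tr w\le\beta\int\tr\rho,\qquad
\|f-g\|_2^2+\int\tr g^*\rho g\le\int\tr f^*wf .
\]
Then for all $\lambda>c>0$, some $g\in\mathcal W$ has $\|g\|_\infty^2\le\beta\lambda^2$ and $\|f-g\|_2^2\le\frac{\gamma\lambda^2}{\lambda^2-c^2}\bar\delta_c(f)^2$.
\end{lemma}

For any matrix $G$ with $\Re G>0$, direct multiplication gives
\begin{equation}\label{e:re}
(\Re G^{-1})^{-1}=G^*(\Re G)^{-1}G=\Re G+(\Im G)(\Re G)^{-1}(\Im G)\ge\Re G .
\end{equation}
Given $\rho=\sum\rho_pe^{ipx}\ge0$, let $F=I+\rho_0+2\sum_{p>0}\rho_pe^{ipx}$. Then $\Re F=I+\rho$. As a polynomial in $e^{ix}$, $F$ has real part at least $I$ on the closed disc, so $F^{-1}$ is analytic. Put $\Delta=(\Re F^{-1})^{-1}\ge I$. The next lemma is a matrix form of a two-weight inequality of Koosis \cite{koosis}.

\begin{lemma}\label{l:koosis}
Let $P$ be the projection onto the frequencies $0,\dots,\ell$. If $Pf=f$, $v\in L^2$ and $g=Pv$, then
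\[
\|f-g\|_2^2+\int\tr g^*\rho g\le\|f\|_2^2-2\ip fv+\ip{\Delta v}v .
\]
\end{lemma}
\begin{proof}
Let $G=PFP$, acting on the range of $P$. Multiplication by an analytic function never lowers a frequency, so $G^{-1}=PF^{-1}P$. Put $z=(\Re G)g$. By (\ref{e:re}),
\[
\ip{\Delta^{-1}z}z=\ip{(\Re G^{-1})z}z\le\ip{(\Re G)^{-1}z}z=\ip zg .
\]
Cauchy--Schwarz gives $\ip zg=\ip zv\le\ip zg^{1/2}\ip{\Delta v}v^{1/2}$. Thus $\|g\|_2^2+\int\tr g^*\rho g=\ip zg\le\ip{\Delta v}v$. Finally, $\ip fg=\ip fv$.
\end{proof}

\begin{theorem}\label{t:1d}
If $d=1$, $f\in\V$ and $0<\eps\le1$, then some $g\in\V$ has $\|g\|_\infty\le(1+\eps)c$ and $\|f-g\|_2\le\sqrt{2/\eps}\,\bar\delta_c(f)$.
\end{theorem}
\begin{proof}
With $v=\Delta^{-1}f$, the right side in Lemma~\ref{l:koosis} is $\int\tr f^*wf$ for $w=I-\Re F^{-1}$. We have $0\le w\le I$ and $\int w=I-(I+\rho_0)^{-1}\le\rho_0$. Apply Lemma~\ref{l:dual} with $\beta=\gamma=1$ and $\lambda=(1+\eps)c$.
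\end{proof}

\subsection{Two dimensions: a constant loss in the radius}\label{s:const}

Now let $d=2$, with variables $x$ and $y$. The following step will let us assume that $\|f\|_\infty\le4c$.

\begin{proposition}\label{p:const}
For every $f\in\V$, some $g\in\V$ has $\|g\|_\infty\le4c$ and $\|f-g\|_2\le4\bar\delta_c(f)$.
\end{proposition}
\begin{proof}
Let $\mathcal W$ consist of the $L^2$ functions with frequencies in $[0,\ell]\times[0,\infty)$. Given $\rho(x,y)$, form $F$ and $\Delta$ in the variable $x$, for each $y$. By (\ref{e:re}), $\det\Delta\le|\det F|^2$. Since $\det F$ has no zeros in the closed disc,
\[
\iint\log\det\Delta\le2\int\log\det(I+\rho_0(y))\,dy\le2\iint\tr\rho .
\]
For each $x$, spectral factorization \cite{wm} gives a unique $\Psi(x,\cdot)$ such that $\Psi$ and $\Psi^{-1}$ are bounded and analytic in $y$, $\Psi^*\Delta\Psi=I$, and the mean $\Psi_0(x)$ is positive definite. It satisfies $-2\log\det\Psi_0=\int\log\det\Delta\,dy$. It is jointly measurable: $\Psi\Psi_0$ is the image of $I$ under the inverse of the Toeplitz operator with symbol $\Delta(x,\cdot)$, and so depends continuously on $x$ in $L^2$. Also $\Psi\Psi^*=\Delta^{-1}\le I$.

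Apply Lemma~\ref{l:koosis} for each $y$ with $v=\Psi f$, and integrate. Then $g\in\mathcal W$, and the right side is $\iint\tr f^*wf$ for $w=2I-2\Re\Psi$. We have $0\le w\le4I$ and
\[
\iint\tr w=2\int\tr(I-\Psi_0)\le-2\int\log\det\Psi_0\le2\iint\tr\rho .
\]
Lemma~\ref{l:dual} with $\lambda^2=2c^2$ gives $g_0\in\mathcal W$ with $\|g_0\|_\infty\le2c$ and $\|f-g_0\|_2^2\le8\bar\delta_c(f)^2$. By reflection, there is a $g_1$ with the same bounds and frequencies in $[0,\ell]\times(-\infty,\ell]$.

Let $M_0$ and $M_1$ multiply the $y$-frequency $q$ by $(1-|q|/\ell)_+$ and $(1-|q-\ell|/\ell)_+$. These Fej\'er multipliers are contractions on $L^\infty$, and they sum to $1$ on $[0,\ell]$. Hence $g=M_0g_0+M_1g_1$ lies in $\V$ and has $\|g\|_\infty\le4c$. Convexity at each frequency gives $\|f-g\|_2^2\le\|f-g_0\|_2^2+\|f-g_1\|_2^2$.
\end{proof}

\subsection{Two dimensions: removing the loss}

\begin{theorem}\label{t:2d}
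If $d=2$, $f\in\V$ and $0<\eps\le1$, then some $g\in\V$ has
\[
\|g\|_\infty\le(1+\eps)c\qquad\text{and}\qquad\|f-g\|_2\le\exp\big(C\eps^{-2}(\log k)^{2/3}\big)\,\bar\delta_c(f).
\]
\end{theorem}

We will deduce this from its dual form, which we prove through three lemmas.

\begin{proposition}\label{p:key}
Let $f\in\V$ have $\|f\|_\infty\le1$, and write $f=a+b$ with $\|a\|_\infty\le c\le1$. Let $h$ be a matrix-valued measure on $\T^2$. Put $\alpha=\|h\|_1$ and $\sigma=\sup\{\ip h\varphi:\varphi\in\V,\ \|\varphi\|_2\le1\}$. Then, for $0<\eps\le1$,
\[
\ip hf\le(c+\eps)\alpha+\exp\big(C\eps^{-2}(\log k)^{2/3}\big)\,\sigma\|b\|_2 .
\]
\end{proposition}

We may assume that $\sigma>0$. With $C_0$ a large absolute constant, set
\[
\kappa=2+\log k,\quad s=\lceil\kappa^{1/3}\rceil,\quad L=C_0s^2/\eps^2,\quad\eta=1/L,\quad Q=2\ell^{1/s},\quad\lambda_0=\sigma^2L^2/\alpha .
\]

\paragraph{Averages.}
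For $0\le j\le s$, let $N_j=\lceil\ell^{1-j/s}\rceil$ and $t_j=N_j/\ell$. Thus $t_0=1$, $N_s=1$ and $1\le t_j/t_{j+1}\le Q$. Let $S_j$ be the average of the translations in $x$ by $2\pi r/\ell$, for $0\le r<N_j$. Let $E_j$ be $S_j$ followed by the average of the translations by points of $[0,\eta/\ell]^2$. Bernstein's inequality gives $\|E_jf-S_jf\|_\infty\le2\eta$. The adjoint of $E_j$ is convolution with a probability density $e_j\lesssim\ell/(\eta^2t_j)$, supported in $[0,2\pi t_j]\times[0,1/\ell]$.

We dominate these densities by smooth kernels that are analytic in $y$. For $0<\tau\le1$, let $q_\tau(x)=(1-(1-\tau)e^{ix})^{-1}$. It satisfies
\[
\Re q_\tau>0,\qquad |q_\tau(x)|\ge(\tau+|x|)^{-1},\qquad |q_\tau'|\le\tfrac{1-\tau}\tau|q_\tau| .
\]
Put $\tau_j=\min(1,\kappa t_j/\eta^2)$ and $\tau=\min(1,\kappa/(\eta\ell))$, and define
\[
\Phi_j(x,y)=\tau_j(2-\tau_j)\,|q_{\tau_j}(x)|^2\cdot q_\tau(y)^{1-1/\kappa}.
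\]
Both factors have mean $1$, and $\Re\Phi_j\ge\sin(\frac\pi{2\kappa})|\Phi_j|\ge|\Phi_j|/\kappa$. Since $t_j\le\tau_j$, $1/\ell\le\tau$ and $\ell^{1/\kappa}\le e$, we have $|\Phi_j|\gtrsim1/(\tau_j\tau)$ on $[0,2\pi t_j]\times[0,1/\ell]$. Therefore, for some $1\le\Gamma\lesssim\kappa^3L^5$ and all $j<s$,
\begin{equation}\label{e:kernels}
e_j\le\Gamma\Re\Phi_j,\quad e_{j+1}\le\Gamma Q\Re\Phi_j,\quad
|\partial_x\Phi_j|\le\frac{2\eta^2}{t_j}\Re\Phi_j,\quad|\partial_y\Phi_j|\le\eta\ell\Re\Phi_j .
\end{equation}

\paragraph{Cutoffs.}
By the polar decomposition, $h=u_0v_0^*\mu$ for a positive scalar measure $\mu$ and matrix functions with $\|u_0\|_\mu^2=\|v_0\|_\mu^2=\alpha$. Here $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. For $j=0,\dots,s-1$ in turn, define
\[
F=\Phi_j*(u_ju_j^*\mu),\qquad A_j=\Re F\ge0,\qquad R_\lambda=\lambda(\lambda+F)^{-1},\qquad
Z=\frac\pi{2L}\int_{\lambda_0}^{\lambda_0e^L}R_\lambda\frac{d\lambda}\lambda,
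\]
\[
Y=\Re Z,\qquad\Theta_j=\sin Y,\qquad\Xi_j=\cos Y,\qquad\Theta_j^+=\sin Z,\qquad\Theta_j^-=(\Theta_j^+)^*,\qquad u_{j+1}=\Theta_ju_j .
\]
Primes denote the same objects built from $v_j$, and $v_{j+1}=\Theta_j'v_j$. Let $h_j=u_jv_j^*\mu$ and $\alpha_j=\frac12(\|u_j\|_\mu^2+\|v_j\|_\mu^2)$. The matrices $\Theta_j$ and $\Xi_j$ are Hermitian, with $\Theta_j^2+\Xi_j^2=I$. In particular, $\|u_j\|_\mu^2$, $\|v_j\|_\mu^2$ and $\|h_j\|_1$ are at most $\alpha$.

We will repeatedly use the following form of Cauchy--Schwarz. If scalar kernels satisfy $|\psi|\le\phi$, then pointwise
\begin{equation}\label{e:cs}
\psi*(uv^*\mu)=\big(\phi*(uu^*\mu)\big)^{1/2}\,X\,\big(\phi*(vv^*\mu)\big)^{1/2}\quad\text{for some }X\text{ with }\|X\|\le1 .
\end{equation}
We also use von Neumann's inequality \cite{vn}: if $\Re F\ge0$ and $\varphi$ is holomorphic near the closed right half-plane, then $\|\varphi(F)\|\le\sup_{\Re z\ge0}|\varphi(z)|$.

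\begin{lemma}\label{l:cut}
The following hold, and likewise with primes.
\begin{enumerate}
\item[(a)] $\Theta_j^+$ is analytic in $y$, $\|\Im Z\|_\infty\lesssim\eta$, and $\|\Theta_j-\Theta_j^\pm\|_\infty\lesssim\eta$.
\item[(b)] $\Theta_j$, $\Xi_j$ and $\Theta_j^\pm$ have $x$-derivatives $O(\eta^2/t_j)$ and $y$-derivatives $O(\eta\ell)$ in operator norm.
\item[(c)] $\|I-\Theta_j^\pm\|_2\lesssim\eta\alpha/\sigma$ and $\|\Theta_j^+A_j^{1/2}\|_\infty^2\lesssim\lambda_0e^L$.
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $e^{iy}$, $F$ extends to the closed disc with $\Re F\ge0$. Its value $F_0(x)$ at the center is positive semidefinite, with $\int\tr F_0\le\alpha$. So $R_\lambda$ is analytic in $y$, with $y$-mean $\lambda(\lambda+F_0)^{-1}\ge I-F_0/\lambda$. Next,
\[
R_\lambda(\lambda+A_j)R_\lambda^*=R_\lambda^*(\lambda+A_j)R_\lambda=\lambda\Re R_\lambda .
\]
This gives $R_\lambda R_\lambda^*\le\Re R_\lambda$, hence $\|R_\lambda\|\le1$, and
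\begin{equation}\label{e:res}
\|R_\lambda A_j^{1/2}\|^2\le\lambda,\qquad\|A_j^{1/2}R_\lambda\|^2\le\lambda,\qquad
\|I-R_\lambda\|_2^2\le\iint\tr(I-\Re R_\lambda)\le\alpha/\lambda .
\end{equation}
In particular $\|Z\|\le\pi/2$. By their power series, $\sin$ and $\cos$ are Lipschitz in operator norm on this ball.

(a) We have $Z=\varphi(F)$ for $\varphi(z)=\frac\pi{2L}\log\frac{\lambda_0e^L+z}{\lambda_0+z}$, and $|\Im\varphi|\lesssim\eta$ on the right half-plane. Von Neumann's inequality gives $\|e^{\pm itZ}\|\le e^{O(\eta t)}$ for $t>0$. Letting $t\to0$ gives $\|\Im Z\|\lesssim\eta$, and the rest follows.

(b) We have $\partial R_\lambda=-\lambda^{-1}R_\lambda(\partial F)R_\lambda$. By (\ref{e:kernels}) and (\ref{e:cs}), $\partial F=A_j^{1/2}XA_j^{1/2}$, where $\|X\|$ is at most $2\eta^2/t_j$ for $\partial_x$ and $\eta\ell$ for $\partial_y$. Now apply (\ref{e:res}).

(c) We can write $I-\sin Z=\varphi_1(Z)(\frac\pi2I-Z)$ and $\sin Z=\varphi_2(Z)Z$, with $\varphi_1$ and $\varphi_2$ entire. Apply (\ref{e:res}), noting that $\sqrt{\alpha/\lambda_0}=\eta\alpha/\sigma$.
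\end{proof}

The next lemma says that the cutoffs split the averaged measure with almost no cross terms.

\begin{lemma}\label{l:comm}
Let $\bar h=e_j*h_j$ and $\Lambda=\Gamma L^2$. Then $\|\bar h-\Theta_j\bar h\Theta_j'-\Xi_j\bar h\Xi_j'\|_1\lesssim\eta\alpha\log\Lambda$.
\end{lemma}
\begin{proof}
We have $\Theta_j\bar h\Theta_j'+\Xi_j\bar h\Xi_j'=\frac12(e^{iY}\bar he^{-iY'}+e^{-iY}\bar he^{iY'})$. Differentiating $e^{itY}\bar he^{-itY'}$ in $t$ bounds the left side of the lemma by $\|Y\bar h-\bar hY'\|_1$. By Lemma~\ref{l:cut}(a), this is at most $\|Z\bar h-\bar hZ'^*\|_1+O(\eta\alpha)$. Now
\[
R_\lambda\bar h-\bar hR_\lambda'^*=R_\lambda\bar h(I-R_\lambda')^*-(I-R_\lambda)\bar hR_\lambda'^* .
\]
By symmetry it suffices to treat the first term on the right, which equals
\begin{equation}\label{e:three}
R_{\lambda/\Lambda}\bar h(I-R'_\lambda)^*+(R_\lambda-R_{\lambda/\Lambda})\bar h(I-R'_{\Lambda\lambda})^*+(R_\lambda-R_{\lambda/\Lambda})\bar h(R'_{\Lambda\lambda}-R'_\lambda)^* .
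\end{equation}
By (\ref{e:cs}), $\bar h=D^{1/2}XD'^{1/2}$ with $\|X\|\le1$, where $D=e_j*(u_ju_j^*\mu)$. Here $D\le\Gamma A_j$ and $\|D^{1/2}\|_2^2\le\alpha$, and similarly for $D'$. By (\ref{e:res}), the first term of (\ref{e:three}) has $L^1$ norm at most
\[
\|R_{\lambda/\Lambda}D^{1/2}\|_\infty\,\|D'^{1/2}\|_2\,\|I-R_\lambda'\|_2\le\sqrt{\Gamma\lambda/\Lambda}\,\sqrt\alpha\,\sqrt{\alpha/\lambda}=\eta\alpha .
\]
In the same way, the second has norm at most $2\eta\alpha$.

For the third term, note that on the right half-plane the total variation of $\lambda\mapsto\lambda/(\lambda+z)$ is $\int_0^\infty|z||\lambda+z|^{-2}d\lambda\le\pi/2$. By von Neumann's inequality, every finite sum $\sum_r\pm(R_{\Lambda^{r+1}\lambda}-R_{\Lambda^r\lambda})$ has norm at most $\pi/2$. Averaging over the signs and integrating over $\lambda\in[1,\Lambda]$ gives
\[
\int_0^\infty\|(R_{\Lambda\lambda}-R_\lambda)D^{1/2}\|_2^2\,\frac{d\lambda}\lambda\lesssim\alpha\log\Lambda,
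\]
and likewise with primes. By Cauchy--Schwarz, the $L^1$ norm of the third term has integral $O(\alpha\log\Lambda)$ against $d\lambda/\lambda$. The factor $1/L$ in the definition of $Z$ completes the proof.
\end{proof}

The last lemma is where the shape of the kernel enters. Put $G_0=f$, and $G_j=f-E_jf$ for $1\le j<s$.

\begin{lemma}\label{l:edge}
For $0\le j<s$, $\ip{h_j-h_{j+1}}{G_j}\lesssim s\eta\alpha$.
\end{lemma}
\begin{proof}
Let $U_j=\Theta_0\cdots\Theta_{j-1}$ and $W_j=\Theta'_{j-1}\cdots\Theta_0'$. The left side is $\ip h\psi$, where
\[
\psi=U_jG_jW_j-U_{j+1}G_jW_{j+1}.
\]
It suffices to find $\tilde\psi\in\V$ with $\|\psi-\tilde\psi\|_\infty\lesssim s\eta$ and $\|\tilde\psi\|_2\lesssim\eta\alpha/\sigma$. Let $T=\lfloor\eta/t_j\rfloor$.

First, $G_j$ is within $O(\eta)$, in $L^\infty$, of some $G\in\V$ with $x$-frequencies in $[2T,\ell-2T]$. If $j=0$, then $T=0$ and we take $G=f$. If $j\ge1$ and $T=0$, we take $G=f-S_jf$. Otherwise, let $V_0$ and $V_1$ multiply the $x$-frequency $p$ by $\chi(p/6T)$ and $\chi((p-\ell)/6T)$, and take
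\[
G=(1-V_0)(1-V_1)(1-S_j)f .
\]
Both $V_0f$ and $e^{-i\ell x}V_1f$ have degree at most $4T$ in $x$, and $S_j$ commutes with multiplication by $e^{i\ell x}$. So Bernstein's inequality bounds both $\|(1-S_j)V_0f\|_\infty$ and $\|(1-S_j)V_1f\|_\infty$ by $O(t_jT)=O(\eta)$, which proves the claim. Using the multiplier $\chi(q/\ell)$ in $y$, write $G=G^++G^-$. Then $\|G^\pm\|_\infty\lesssim1$, and the $y$-frequencies of $G^+$ and $G^-$ lie in $[0,2\ell/3]$ and $[\ell/3,\ell]$, respectively.

Next, for $r\in\{j,j+1\}$, form $U_r^\pm$ and $W_r^\pm$ by replacing each factor of $U_r$ and $W_r$ by its $\pm$ version. Since $s\eta\le1$, Lemma~\ref{l:cut} shows that these products are within $O(s\eta)$ of $U_r$ and $W_r$. It also shows that their derivatives are $O(s\eta^2/t_j)$ in $x$ and $O(s\eta\ell)$ in $y$, and that
\[
\|U_j^\pm-U_{j+1}^\pm\|_2+\|W_j^\pm-W_{j+1}^\pm\|_2\lesssim\eta\alpha/\sigma .
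\]
Convolve each product with Jackson kernels of degree $T$ in $x$ and $\lfloor\ell/6\rfloor$ in $y$, and mark the result with a tilde. This changes the product by $O(s\eta)$ in $L^\infty$ and preserves the last display. Set
\[
\tilde\psi=\sum_\pm\big(\tilde U_j^\pm G^\pm\tilde W_j^\pm-\tilde U_{j+1}^\pm G^\pm\tilde W_{j+1}^\pm\big).
\]
Both required estimates follow. Each smoothed factor has $x$-frequencies in $[-T,T]$. Its $y$-frequencies lie in $[0,\ell/6]$ for the sign $+$ and in $[-\ell/6,0]$ for the sign $-$. Hence $\tilde\psi\in\V$.
\end{proof}

\begin{proof}[Proof (of Proposition~\ref{p:key})]
Telescoping, Lemma~\ref{l:edge} and $\|f-E_sf\|_\infty\le2\eta$ give
\[
\ip hf\le\sum_{j=1}^{s-1}\ip{e_j*h_j-e_j*h_{j+1}}f+\ip{e_s*h_s}f+O(s^2\eta\alpha).
\]
By Lemma~\ref{l:cut}(b), the cutoffs of step $j$ vary by $O(\eta)$ under translations in the supports of $e_j$ and $e_{j+1}$. Therefore
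\begin{equation}\label{e:slow}
\|e_r*h_{j+1}-\Theta_j(e_r*h_j)\Theta_j'\|_1\lesssim\eta\alpha\qquad(r=j,\ j+1).
\end{equation}
Put $\Xi_s=I$, $\Xi_s'=I$ and $\alpha_{s+1}=0$, and let $w_j=\Xi_j(e_j*h_j)\Xi_j'$ for $1\le j\le s$. By (\ref{e:slow}) and Lemma~\ref{l:comm},
\[
\ip hf\le\sum_{j=1}^s\ip{w_j}f+O\big((s^2+s\log\Lambda)\eta\alpha\big).
\]
By (\ref{e:cs}) and the slow variation of $\Xi_j$ and $\Xi_j'$,
\[
\|w_j\|_1\le\tfrac12\big(\|\Xi_ju_j\|_\mu^2+\|\Xi_j'v_j\|_\mu^2\big)+O(\eta\alpha)=\alpha_j-\alpha_{j+1}+O(\eta\alpha).
\]
By (\ref{e:slow}) and Lemma~\ref{l:cut}(a), $w_j$ is within $O(\eta\alpha)$ in $L^1$ of
\[
\tilde w_j=\Xi_j\,\Theta_{j-1}^+\,(e_j*h_{j-1})\,(\Theta_{j-1}'^{+})^*\,\Xi_j' .
\]
Combining (\ref{e:kernels}), (\ref{e:cs}) and Lemma~\ref{l:cut}(c) gives $\|\tilde w_j\|_\infty\lesssim\Gamma Q\lambda_0e^L$. Hence
\[
\|\tilde w_j\|_2^2\le\|\tilde w_j\|_\infty\|\tilde w_j\|_1\lesssim\Gamma Qe^LL^2\sigma^2 .
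\]
Now $\ip{w_j}f\le c\|\tilde w_j\|_1+\|\tilde w_j\|_2\|b\|_2+O(\eta\alpha)$. Summing over $j$,
\[
\ip hf\le c\alpha+O\big((s^2+s\log\Lambda)\eta\alpha\big)+O\big(sL\sqrt{\Gamma Qe^L}\big)\,\sigma\|b\|_2 .
\]
Since $\log\Lambda\lesssim s+\sqrt L$, the middle term is $O(\eps\alpha/\sqrt{C_0})$, which is at most $\eps\alpha$ for large $C_0$. The coefficient of $\sigma\|b\|_2$ has logarithm $O(L+\kappa/s)=O(\eps^{-2}(\log k)^{2/3})$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{t:2d})]
Scale so that $c=1/4$. Proposition~\ref{p:const} gives $f_1\in\V$ with $\|f_1\|_\infty\le1$ and $\|f-f_1\|_2\le4\bar\delta_c(f)$, so that $\bar\delta_c(f_1)\le5\bar\delta_c(f)$. Let $g$ be the $L^2$ projection of $f_1$ onto $\{\varphi\in\V:\|\varphi\|_\infty\le r\}$, where $r=c+\eps/4$.

By optimality, the functional $\ip{f_1-g}\cdot$ has norm $\alpha=\ip{f_1-g}g/r$ on $(\V,\|\cdot\|_\infty)$. The Hahn--Banach and Riesz theorems represent it by a measure $h$ with $\|h\|_1=\alpha$. For this measure, $\sigma=\|f_1-g\|_2$ and $\ip h{f_1}=\sigma^2+r\alpha$. Proposition~\ref{p:key}, with $\eps/4$ in place of $\eps$, now gives $\sigma\le\exp(O(\eps^{-2}(\log k)^{2/3}))\,\bar\delta_c(f_1)$. The triangle inequality completes the proof.
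\end{proof}

\subsection{Three dimensions}

\begin{theorem}\label{t:3d}
There are absolute constants $c,\eps_0>0$ such that, for every large $k$, some $k\times k\times k$ kernel $K$ with $O(k)$ channels and operator norm $O(1)$ satisfies, for all $n\ge3k$,
\[
\delta_c(K)=O(1)\qquad\text{and}\qquad\dist_{(1+\eps_0)c}(K)=\Omega(\sqrt k).
\]
\end{theorem}

The construction uses a routine fact about random matrices, proved in Appendix~\ref{a:random}.

\begin{lemma}\label{l:random}
There is an absolute $\beta\in(0,1)$ such that, for large $N$ and $r=\lfloor\beta N\rfloor$, some $N\times r$ matrix $X$ with entries $\pm N^{-1/2}$ has $\|X\|\le2$ and the following property. The matrix $H(\theta)=X^\top\diag(\cos j\theta)_{j=1}^NX$ has norm at most $1/2$ whenever $4\pi/N\le|\theta|\le\pi$.
\end{lemma}

\begin{proof}[Proof (of Theorem~\ref{t:3d})]
Let $N=\lfloor\ell/6\rfloor$ and $m=r+2N$, so that $r\ge\beta m/4$. Split $\R^m$ into blocks $0,1,2$ of dimensions $r,N,N$, and let $\Pi$ project onto block $0$. With $D(x)=\diag(e^{ijx})_{j=1}^N$, define three $m\times m$ \emph{letters}, each zero outside the indicated block:
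\[
a_1=D(x_1)X\ \ (0\to1),\qquad a_2=-D(x_2)\ \ (1\to2),\qquad a_3=X^\top D(x_3)\ \ (2\to0).
\]
The only nonzero products of two letters are $a_2a_1$, $a_3a_2$ and $a_1a_3$. Also $\Re(a_3a_2a_1)=-H(\theta)$, acting on block $0$, where $\theta=x_1+x_2+x_3$.

With indices mod $3$, let $\mathcal W_l$ be the space of trigonometric polynomials whose frequencies satisfy $p_{l+1}\ge0\ge p_{l+2}$. Call a product of letters and their adjoints \emph{mixed} if it contains both kinds. For every mixed product of length at most $3$, either it or its adjoint lies in some $\mathcal W_l$. Indeed, if it involves at most two variables, choose $l$ to be the index of a most frequent one. If it involves all three, two occur with opposite signs, and we choose $l$ to be the remaining index. So every Hermitian real combination of such products can be written as $\sum_l(\varphi_l+\varphi_l^*)$, where $\varphi_l\in\mathcal W_l$ is a real combination of mixed products.

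\emph{The kernel.} For a small absolute $t>0$, we take
\[
g_l=\big(I+tg_l^{(1)}+t^2g_l^{(2)}+t^3g_l^{(3)}\big)/\sqrt3\ \in\mathcal W_l\qquad(l=1,2,3),
\]
choosing the terms to simplify $3\sum_lg_lg_l^*$ order by order. Let
\[
g_1^{(1)}=2a_1^*-a_2-a_3^*,\qquad g_2^{(1)}=2a_2-a_3-a_1^*,\qquad g_3^{(1)}=2a_3-a_1-a_2^* .
\]
The terms of order $t$ cancel. At order $t^2$,
\[
\sum_lg_l^{(1)}g_l^{(1)*}=-8\Re(a_2a_1)-4\Re(a_3a_2)+\text{mixed products}.
\]
Choose the $g_l^{(2)}$ to cancel the mixed products as above, and then add $4(a_2a_1)^*+2a_3a_2\in\mathcal W_2$ to $g_2^{(2)}$. Now the terms of order $t^2$ cancel.

At order $t^3$, consider $\sum_l(g_l^{(1)}g_l^{(2)*}+g_l^{(2)}g_l^{(1)*})$. Its products with no adjoints add up to
\[
(2a_2-a_3)(4a_2a_1)+(2a_3a_2)(-a_1)=-6a_3a_2a_1 .
\]
So this sum is $12H(\theta)$ plus mixed products. Choose the $g_l^{(3)}$ to cancel the latter, and add $-3\Pi$ to $g_1^{(3)}$. Then, uniformly in operator norm,
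\begin{equation}\label{e:gg}
\sum_lg_lg_l^*=I+2t^3\big(2H(\theta)-\Pi\big)+O(t^4).
\end{equation}
Each $g_l$ has real coefficients and degree at most $3N$ in each variable. Hence
\[
f=\big[\,e^{i(3Nx_1+\ell x_3)}g_1,\ \ e^{i(3Nx_2+\ell x_1)}g_2,\ \ e^{i(3Nx_3+\ell x_2)}g_3\,\big]
\]
is the symbol of a real $k\times k\times k$ kernel $K$, and $ff^*=\sum_lg_lg_l^*$.

\emph{Clipping is cheap.} Let $c^2=1+C_1t^4$, where $C_1$ is the constant implicit in (\ref{e:gg}). By Lemma~\ref{l:random}, $\|f(x)\|\le c$ except on a fraction $O(1/N)$ of the grid. Since $\|f\|_\infty=O(1)$, we get $\delta_c(K)^2\lesssim m/N\lesssim1$.

\emph{Projecting is expensive.} Let $K'$ be a kernel of the same shape with squared operator norm at most $1+\beta t^3/4$. Removing the three exponential factors from its symbol gives $g_l'\in\mathcal W_l$. Put
\[
S=\sum_l(a_l+a_l^*),\qquad\rho=I+tS,\qquad h_l=\big(I+tS+tg_l^{(1)}\big)/\sqrt3 .
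\]
Then $\rho\ge I/2$, $\tr\rho=m$ and $\rho g_l-h_l=O(t^2)$. Completing the square in $g_l'-g_l$ gives, pointwise,
\begin{equation}\label{e:square}
\tr g_l'^*\rho g_l'\ge\tr g_l^*\rho g_l+2\Re\tr h_l^*(g_l'-g_l)-O(t^4m).
\end{equation}
We sum over $l$ and average over the grid points with $\theta=0$. The left side is at most $m(1+\beta t^3/4)$. Since $\tr H(0)=r$, (\ref{e:gg}) shows that the first term on the right is at least $m+2t^3r-O(t^4m)$.

For the second term, observe that
\[
h_l=h_l^0+t(a_{l+1}^*+a_{l+2})/\sqrt3,
\]
where $h_l^0$ is bounded and depends only on $x_l$. Characters with different values of $p_{l+1}-p_{l+2}$ mod $n$ are orthogonal under our average. This difference lies in $[-N,-1]$ for $a_{l+1}^*+a_{l+2}$. For $g_l'-g_l$ it lies in $[0,2\ell]$, and it vanishes only when $p_{l+1}=p_{l+2}=0$. Since $n\ge3k$, the average of $\Re\tr h_l^*(g_l'-g_l)$ therefore equals $\ip{h_l^0}{g_l'-g_l}$, which is $O(\sqrt m\,\|K-K'\|_F)$. Thus (\ref{e:square}) yields
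\[
\sqrt m\,\|K-K'\|_F\gtrsim\big(\beta t^3/4-O(t^4)\big)m .
\]
Fix $t$ so small that the right side is $\Omega(m)$ and $c^2<1+\beta t^3/4$. Defining $\eps_0$ by $(1+\eps_0)^2c^2=1+\beta t^3/4$ completes the proof.
\end{proof}

\section{Regularization}\label{s:reg}

We now return to finite inputs and count rounds. The first step is a standard oversampling argument, like those used for norm bounds in \cite{pb}.

\begin{lemma}\label{l:grid}
Let $n\ge k$, $\nu=n-k+1$ and $\gamma=(n/\nu)^{d/2}$. If $f$ is the symbol of $K$, then $\bar\delta_{\gamma c}(f)\le\delta_c(K)$.
\end{lemma}
\begin{proof}
Let $\omega(x)=\nu^{-1}\big(\sum_{0\le p<n}e^{ipx}\big)\big(\sum_{0\le p<\nu}e^{-ipx}\big)$. For a function $u$ on the grid, let $Ju(x)$ be the average over grid points $z$ of $u(z)\prod_l\omega(x_l-z_l)$. The coefficients of $\omega$ are nonnegative, equal $1$ on $[0,\ell]$, and sum to $1$ on each residue class mod $n$. So $Jf=f$, and $J$ is a contraction between the normalized $L^2$ spaces. By Cauchy--Schwarz, the grid average of $|\omega(x-\cdot)|$ is at most $\sqrt{n/\nu}$, so $\|Ju\|_\infty\le\gamma\|u\|_\infty$. Apply $J$ to the clipped values of $f$.
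\end{proof}

If $d\le2$ and $n\ge4k/\eps$, then $\gamma\le1+\eps/3$. So Theorems~\ref{t:1d} and~\ref{t:2d}, applied with $\eps/3$ and $\gamma c$, prove (\ref{e:main}).

\begin{theorem}\label{t:fast}
Let $d\le2$ and $0<\eps\le1$, and let $r$ be a positive integer. Put
\[
\eps'=\frac\eps{2r+4},\qquad B=B_d(k,\eps'),\qquad\Lambda=\max\Big(1,\frac{kB\delta_c(K)}{\eps'c}\Big),
\]
and suppose that $n\ge4k/\eps'$. For $j=1,\dots,r$, run $T=\lceil B^2\Lambda^{2/r}\rceil$ rounds at the threshold $c_j=(1+\eps')^jc$. The final kernel has operator norm at most $(1+\eps)c$ and lies within distance $2\dist_c(K)$ of $K$.
\end{theorem}
\begin{proof}
Clipping and cropping are Euclidean projections onto a convex set and a subspace, respectively. So if a round at threshold $\lambda$ takes $K_t$ to $K_{t+1}$, and $K^\circ$ is any kernel of the same shape with norm at most $\lambda$, then
\begin{align}
\|K_{t+1}-K^\circ\|_F^2&\le\|K_t-K^\circ\|_F^2-\delta_\lambda(K_t)^2,\label{e:fejer}\\
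\delta_\lambda(K_{t+1})^2&\le\delta_\lambda(K_t)^2-\|K_{t+1}-K_t\|_F^2.\label{e:step}
\end{align}
Let $K^{(j)}$ be the kernel after stage $j$, with $K^{(0)}=K$. Summing (\ref{e:fejer}) over the stage, and using (\ref{e:step}) and (\ref{e:main}),
\[
T\,\delta_{c_j}(K^{(j)})^2\le\dist_{c_j}(K^{(j-1)})^2\le B^2\,\delta_{c_{j-1}}(K^{(j-1)})^2 .
\]
Hence $\delta_{c_r}(K^{(r)})\le\delta_c(K)/\Lambda$, and (\ref{e:main}) gives $\dist_{c_{r+1}}(K^{(r)})\le\eps'c/k$. The operator norm of a kernel is at most $k^{d/2}$ times its Frobenius norm. So $K^{(r)}$ has norm at most $c_{r+1}+\eps'c\le e^{\eps/2}c\le(1+\eps)c$. Finally, take $K^\circ$ in (\ref{e:fejer}) to be the exact projection of $K$ at radius $c$. No round increases the distance to it, which gives the last claim.
\end{proof}

For $d=1$, the choice $r=\lceil\log((2+k\delta_c(K)/c)/\eps)\rceil$ makes $\Lambda^{1/r}=O(1)$, so $O(r^2/\eps)$ rounds suffice. For $d=2$ and any $\zeta>0$, the choice $r=\lceil4/\zeta\rceil$ gives at most $C(\zeta,\eps)\,(k+k\delta_c(K)/c)^\zeta$ rounds. Since $\delta_c(K)\le\sqrt m\,\|M\|$, these are the bounds announced in the introduction.

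\begin{theorem}\label{t:slow}
Start from the kernel of Theorem~\ref{t:3d}, with $n\ge3k$, and run rounds at any thresholds $c\le c_1\le c_2\le\cdots$. Then $\Omega(k)$ rounds are needed to reach operator norm $(1+\eps_0)c$.
\end{theorem}
\begin{proof}
Raising the threshold cannot increase $\delta$. So (\ref{e:step}) gives $\sum_t\|K_{t+1}-K_t\|_F^2\le\delta_c(K)^2=O(1)$, and $T$ rounds move the kernel by $O(\sqrt T)$. It must move by $\Omega(\sqrt k)$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{l:dual}}\label{a:dual}

The identity $\lambda^2(\sigma-c)^2-(\lambda^2-c^2)(\sigma^2-\lambda^2)=(c\sigma-\lambda^2)^2$, applied to the singular values of $f$ above $\lambda$, shows that
\[
E:=\gamma\int\tr(ff^*-\lambda^2I)_+\le\frac{\gamma\lambda^2}{\lambda^2-c^2}\bar\delta_c(f)^2 .
\]
Let $\mathcal L(g,\rho)=\|f-g\|_2^2+\int\tr\rho(gg^*-\beta\lambda^2I)$. Since $ff^*\le\lambda^2I+(ff^*-\lambda^2I)_+$, the hypothesis implies that each set $\mathcal S_\rho=\{g\in\mathcal W:\mathcal L(g,\rho)\le E\}$ is nonempty. These sets are closed, convex and bounded, hence weakly compact.

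The function $\mathcal L$ is convex and weakly lower semicontinuous in $g$, and affine in $\rho$. Apply the minimax theorem on the product of a large ball of $\mathcal W$ and the convex hull of finitely many weights. It shows that any finitely many of the $\mathcal S_\rho$ intersect. So some $g$ lies in all of them.

Taking $\rho=0$ gives $\|f-g\|_2^2\le E$. Scaling $\rho$ to infinity gives $\int\tr\rho(gg^*-\beta\lambda^2I)\le0$ for every $\rho$. Hence all Fej\'er means of $gg^*$ are at most $\beta\lambda^2I$, and so is $gg^*$. \qed

\section{Proof of Lemma~\ref{l:random}}\label{a:random}

Choose the signs independently and uniformly. Let $\phi(\theta)=N^{-1}\sum_{j=1}^N\cos j\theta$. For a fixed unit vector $\xi\in\R^r$, the variables $N(X\xi)_j^2$ are independent, with mean $1$ and subexponential norm $O(1)$. Bernstein's inequality for such sums \cite[Section 2.8]{vershynin} gives
\[
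\Pr\big(|\xi^\top H(\theta)\xi-\phi(\theta)|>1/16\big)\le2e^{-\Omega(N)} .
\]
Take a union bound over a $\frac14$-net of the sphere with at most $9^r$ points, and over $N^3$ equally spaced angles including $0$. For small $\beta$ and large $N$, some $X$ has $\|H(\theta)-\phi(\theta)I\|\le1/8$ at all of these angles. The angle $0$ gives $\|X\|^2\le9/8$. So $H-\phi I$ is $O(N)$-Lipschitz, and its norm is at most $1/4$ everywhere. Finally, $|\phi(\theta)|\le\pi/(N|\theta|)\le1/4$ in the stated range. \qed

\end{document}
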